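# Finite-type estimation of latent-variable models with continuous heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract**

A spectral estimator of a finite mixture returns $K$ types whether or not the population has $K$ types. We ask what it estimates when the latent variable is arbitrary. We study the estimator of Bonhomme, Jochmans and Robin (2017) in the version that diagonalizes a single matrix, as is the case when one measurement is binary. Suppose first that two measurements are matched, for example identically distributed given the latent variable, and that type means are bounded. Then the population fit gives a lower bound on the average of a function of the type means, in every model, if and only if that function is operator convex. Thus the Theil index is never overstated, while the Gini coefficient can be overstated by any factor. For non-exchangeable measurements with bounded moment functions that satisfy a link condition, choosing $K$ by thresholding singular values gives minimax rates for functionals that are analytic on an explicit ellipse. Under a source condition the estimator is root-$N$ consistent and asymptotically normal. Without the link condition, the fitted between-type variance can diverge.

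**JEL codes:** C14, C38, D63

**Keywords:** Finite mixtures, continuous heterogeneity, misspecification, spectral methods, inequality indices, operator convexity

## 1 Introduction

Discrete types often stand in for heterogeneity that is believed to be continuous. The application in Bonhomme, Jochmans and Robin (2017; BJR hereafter) is a case in point. They start from a wage equation with a worker effect, fit three types nonparametrically, and report the share of the variance that lies between types. Their theory, like that of other spectral methods (Anandkumar et al., 2012; Song et al., 2013), takes the number of types to be correct. When it is not, the algorithm still returns $K$ means and $K$ proportions. This paper asks what these numbers estimate.

It is not obvious that they estimate anything. The weights that define the types can be negative, so the types are not groups of individuals. We show that they form a quadrature rule for the latent distribution. In the additive wage model with polynomial moments it is exactly the Gauss rule, even if the error distribution changes from period to period.

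Our first main result concerns a fixed $K$. Grouping on observed characteristics understates every inequality index that respects Lorenz dominance, a fact used in measuring inequality of opportunity (Ferreira and Gignoux, 2011). Spectral types behave differently. When two measurements are matched, in a sense defined below, the fit is a lower bound precisely for operator convex indices. The generalized entropy index of order $\alpha$ is never overstated if $-1\le\alpha\le2$. Every other member of this family, and the Gini coefficient, can be overstated by any factor. The bound needs no completeness assumption.

Our second main result lets $K$ grow and allows non-exchangeable measurements. Under a link condition, the singular value decomposition that BJR use for whitening also stabilizes the quadrature. With bounded moment functions, it confines the estimated type means to an ellipse around the range of the true ones. This yields a finite-sample error bound for functionals that are analytic on that ellipse. The bound attains the minimax rate over the smoothness classes that we define, without knowledge of the smoothness. It uses three measurements, one of which may be binary, and needs no separation between types.

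The closest earlier results require either a known measurement distribution or a long panel. Lindsay (1989) and Wu and Yang (2020) connect mixtures with Gauss quadrature (Golub and Welsch, 1969) when the components belong to a known parametric family. Bonhomme et al. (2022) justify discrete types as an approximation when the number of periods grows. Hu and Schennach (2008) study identification with a continuous latent variable through an operator eigendecomposition; we do not use their result. We are not aware of earlier guarantees for a nonparametric finite-type estimator under continuous heterogeneity with a fixed number of measurements.

Several of our tools come from elsewhere. The lower bound rests on the operator Jensen inequality of Davis (1957), which Bach (2022) uses to bound divergences by moment matrices. Whitening and truncating is the balanced truncation of control theory (Moore, 1981). Kwon and Mbakop (2021) threshold singular values to estimate a finite number of types. Our error identity has the product form familiar from doubly robust estimation in inverse problems (Bennett et al., 2023).

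Section 2 defines the fit and gives examples. Section 3 interprets it for fixed $K$, and Section 4 treats estimation when $K$ grows. Section 5 specializes to a wage model. Proofs are in the Appendix.

## 2 Framework and examples

### 2.1 The finite-type fit

Let $X$ be a latent variable with values in any measurable space.

**Assumption 1.** *$Y_1$, $Y_2$ and $Y_3$ are independent given $X$.*

Fix a function $\varphi$, and write $Z=\varphi(Y_3)$. The *type mean* is the random variable $\theta=\mathbb E[Z|X]$. Our target is its distribution $\nu$. We write $\nu(f)=\mathbb Ef(\theta)$.

BJR take a dictionary $\Psi$ of $J\ge K$ functions, which we assume square integrable, and form
$$A=\mathbb E[\Psi(Y_1)\Psi(Y_2)'],\qquad B=\mathbb E[\Psi(Y_1)\Psi(Y_2)'Z],\qquad c_m=\mathbb E\Psi(Y_m).$$
Let the diagonal matrix $S$ hold the $K$ largest singular values of $A$, with left and right singular vectors $U$ and $V$. Set $W_1=S^{-1/2}U'$ and $W_2=S^{-1/2}V'$, and diagonalize
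$$W_1BW_2'=Q\,\mathrm{diag}(\theta_1,\dots,\theta_K)\,Q^{-1}.$$
With $e_k$ the $k$th unit vector, the weights are $\omega_{1k}=e_k'Q^{-1}W_1\Psi(Y_1)$ and $\omega_{2k}=e_k'Q'W_2\Psi(Y_2)$. Type $k$ has mean $\theta_k=\mathbb E[\omega_{1k}\omega_{2k}Z]$ and proportion $\pi_k=\mathbb E\omega_{1k}\,\mathbb E\omega_{2k}$. The *fit* is $\nu_K=\sum_k\pi_k\delta_{\theta_k}$, so that
$$\nu_K(f)=c_2'W_2'\,f(W_1BW_2')\,W_1c_1. \tag{2.1}$$
For analytic $f$ we use (2.1) as the definition, whether or not the matrix can be diagonalized over the reals.

When $Y_3$ is binary, all the matrices in BJR's joint diagonalization criterion are affine functions of $W_1BW_2'$, so there is only one matrix to diagonalize. For richer $Y_3$, formula (2.1) is the version of their method that uses one function $\varphi$. We do not analyze the approximate diagonalization of several non-commuting matrices.

### 2.2 Matched measurements

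Let $\mathcal V_m\subset L^2(X)$ be the span of the entries of $\mathbb E[W_m\Psi(Y_m)|X]$, for $m=1,2$.

**Assumption 2.** *The expectation defining $B$ exists, $S$ is non-singular, and $\mathcal V_1$ and $\mathcal V_2$ contain the constants.*

The last requirement holds if $J=K$ and the dictionary includes a constant. It also holds if each measurement has its own orthonormal dictionary that includes a constant. The constant is then a leading singular function and can be retained.

We call the measurements *matched* if $\mathcal V_1=\mathcal V_2$, and we then write $\mathcal V$ for this space.

**Example 1** (Repeated measurements). If $Y_1$ and $Y_2$ have the same distribution given $X$, then $A$ is positive semidefinite and $U=V$. The measurements are matched for all $J$ and $K$, and $Y_3$ is unrestricted.

**Example 2** (Wage equation). Let $Y_m=\alpha_m+\beta_mX+\eta_m$, with $\beta_m\neq0$ and independent errors that have finite moments but otherwise arbitrary distributions. Let $\Psi$ span the polynomials of degree below $K$. Then both spaces consist of the polynomials in $X$ of degree below $K$. These measurements are matched without being exchangeable.

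**Example 3** (Time-varying states). In a stationary hidden Markov model with a reversible latent chain, the outcomes at $t-1$ and $t+1$ are identically distributed given the state at $t$. Example 1 applies, with the outcome at $t$ as third measurement.

## 3 Interpretation of the fit

### 3.1 Quadrature

For $u\in\mathcal V_1$, let $\Theta_Ku$ be the unique element of $\mathcal V_1$ such that
$$\mathbb E[v\,\Theta_Ku]=\mathbb E[v\,\theta u]\quad\text{for all }v\in\mathcal V_2.$$
Thus $\Theta_K$ multiplies by $\theta$ and projects back onto $\mathcal V_1$. The projection is orthogonal when the measurements are matched, and oblique otherwise.

**Proposition 1.** *Let Assumptions 1 and 2 hold.*

1. *The $\theta_k$ are the eigenvalues of $\Theta_K$, and $\nu_K(f)=\mathbb E[f(\Theta_K)1]$.*
2. *If $\mathcal V_m$ contains $1,\theta,\dots,\theta^{d_m}$ for $m=1,2$, then $\nu_K$ and $\nu$ have the same moments up to order $d_1+d_2+1$. In particular they always have the same mean.*
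3. *With matched measurements, $\nu_K$ is a probability distribution on the convex hull of the support of $\nu$. If $\theta$ is bounded and the spaces $\mathcal V$ increase with $K$ and have dense union in $L^2(X)$, then $\nu_K$ converges weakly to $\nu$.*

In Example 2 with $Z=Y_3$, the fit matches $2K-1$ moments. It is therefore the $K$-point Gauss rule of $\nu$.

### 3.2 Bounds on inequality

A continuous function $f$ on an interval is *operator convex* if
$$f\big((H_1+H_2)/2\big)\le\big(f(H_1)+f(H_2)\big)/2$$
in the positive semidefinite order, for all symmetric matrices of any common size with eigenvalues in that interval. This is strictly stronger than convexity.

**Proposition 2.** *Let $f$ be continuous on an open interval. Consider all models and all $K$ for which Assumptions 1 and 2 hold, the measurements are matched, and $\theta$ lies in a compact subset of the interval. Then*
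$$\nu_K(f)\le\nu(f)\quad\text{in all of them}$$
*if and only if $f$ is operator convex. For such $f$, enlarging $\mathcal V$ cannot decrease $\nu_K(f)$.*

For positive $\theta$, the generalized entropy index is
$$\mathrm{GE}_\alpha(\nu)=\frac{\mathbb E(\theta/\mathbb E\theta)^\alpha-1}{\alpha(\alpha-1)}.$$
Its limits at $\alpha=0$ and $\alpha=1$ are the mean log deviation and the Theil index. At $\alpha=2$ it is half the squared coefficient of variation.

**Corollary 1.** *Consider the models of Proposition 2 for the interval $(0,\infty)$.*

1. *If $-1\le\alpha\le2$, then $\mathrm{GE}_\alpha(\nu_K)\le\mathrm{GE}_\alpha(\nu)$. For $-1<\alpha<2$, normalizing $\mathbb E\theta=1$ and writing $\mathrm B$ for the beta function,*
$$\mathrm{GE}_\alpha(\nu)-\mathrm{GE}_\alpha(\nu_K)=\frac{1}{2\,\mathrm B(1+\alpha,2-\alpha)}\int_0^\infty t^\alpha\min_{u\in\mathcal V}\mathbb E\Big[(t+\theta)\Big(u-\frac1{t+\theta}\Big)^2\Big]dt. \tag{3.1}$$
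2. *If $\alpha<-1$ or $\alpha>2$, the ratio $\mathrm{GE}_\alpha(\nu_K)/\mathrm{GE}_\alpha(\nu)$ is unbounded, even with three true types and $K=2$. The same holds for the Gini coefficient.*

Equation (3.1) shows that the bias is quadratic in the error with which $\mathcal V$ approximates smooth functions of $\theta$. Part 1 also implies that a valid lower confidence limit for the fitted index is valid for the true one, however many types there are.

## 4 Estimation with a growing number of types

### 4.1 The estimator

We now drop matching, and we no longer need Assumption 2. The dictionary may be infinite, as with the kernel features of Song et al. (2013).

**Assumption 3.** *$\Psi$ takes values in the unit ball of $\ell^2$, $|Z|\le1$, and $\theta$ lies in an interval $\mathcal I=[\theta_-,\theta_+]\subset[-1,1]$ of positive length.*

Given an iid sample of size $N$, let $\hat A,\hat B,\hat c_1,\hat c_2$ be the sample moments. For a threshold $\tau>0$, let $\hat K$ be the number of singular values of $\hat A$ that exceed $\tau$. The estimator $\hat\nu(f)$ is the sample analog of (2.1) with $K=\hat K$. It is zero if $\hat K=0$.

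Define $T_m:\ell^2\to L^2(X)$ by $T_mh=\mathbb E[h'\Psi(Y_m)|X]$. Our substantive restriction is a link condition of the kind used in inverse problems (Chen and Reiss, 2011).

**Assumption 4** (Link). *There are a bounded positive semidefinite operator $G$ on $L^2(X)$, exponents $p_1,p_2>0$ with $p_1+p_2=1$, and $\kappa\ge1$, such that*
$$\kappa^{-1}G^{2p_m}\le T_mT_m^*\le\kappa\,G^{2p_m},\qquad m=1,2.$$

One measurement may be much noisier than the other, provided that both lose information along the same scale. The estimator does not use $G$, $p_1$ or $p_2$. The assumption holds in the following cases.

- In Example 1, it holds with $G=T_1T_1^*$, $p_m=1/2$ and $\kappa=1$.
- In a finite mixture that satisfies BJR's rank condition, it holds with $G$ the identity and some $\kappa$.
- Let $Y_m=X+\eta_m$, where the independent errors have characteristic functions $\phi_m$. Let $\Psi$ be the feature map of a shift-invariant kernel with spectral measure $w$. Then $\|T_m^*u\|^2=\int|\mathbb E[ue^{itX}]|^2|\phi_m(t)|^2w(dt)$. The assumption holds for any distribution of $X$ if $|\phi_1/\phi_2|$ is bounded away from zero and infinity, as with Laplace errors of different variances.
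- Let $X$ be uniform on the circle, with independent additive errors whose Fourier coefficients have modulus of exact order $(1+|j|)^{-s_m}$. Let $\Psi$ be the trigonometric system with weights proportional to $(1+|j|)^{-1}$. The assumption holds with $p_m=(s_m+1)/(s_1+s_2+2)$.

### 4.2 Rates of convergence

Define the ellipse
$$\mathcal E_\kappa=\{z\in\mathbb C:\ |z-\theta_-|+|z-\theta_+|\le\kappa(\theta_+-\theta_-)\},$$
which reduces to $\mathcal I$ when $\kappa=1$. Fix $\kappa'>\kappa$, and let $\Gamma$ be the boundary of $\mathcal E_{\kappa'}$. We call $f$ *admissible* if it is analytic near $\mathcal E_{\kappa'}$ and real on $\mathcal I$.

Polynomials are always admissible, so the between-type variance is covered. The functions behind the generalized entropy indices are admissible when $\kappa'<(\theta_++\theta_-)/(\theta_+-\theta_-)$.

Let $r_z=1/(z-\theta)$, and set
$$D_m(s)=s+\sup_{z\in\Gamma}\inf_h\big\{\|r_z-T_mh\|+s\|h\|\big\},\qquad \Delta(s)=D_1(s^{p_1})\,D_2(s^{p_2}),$$
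where $h$ ranges over complex square-summable sequences. Finally, let
$$\epsilon_N(\delta)=\big(1+\sqrt{2\log(4/\delta)}\big)\big/\sqrt N.$$

**Proposition 3.** *Let Assumptions 1, 3 and 4 hold. There are constants $\rho_0\in(0,1)$ and $C$, depending only on $\mathcal I$, $\kappa$ and $\kappa'$, with the following property. If $\tau\ge\epsilon_N(\delta)/\rho_0$, then with probability at least $1-\delta$ all estimated type means lie inside $\Gamma$ and*
$$|\hat\nu(f)-\nu(f)|\le C\max_\Gamma|f|\;\Delta(\tau)\quad\text{for all admissible }f. \tag{4.1}$$
*If $T_1$ and $T_2$ have dense ranges, $\tau\to0$ and $\sqrt N\tau\to\infty$, then $\hat\nu(f)\to\nu(f)$ in probability.*

Dense ranges are the usual completeness condition, relative to the dictionary. In Example 1 one can average the sample moments over the exchange of $Y_1$ and $Y_2$. Under the conditions for consistency, $\hat\nu$ is then a nonnegative measure on the real line with probability tending to one, and it converges weakly to $\nu$ in probability.

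The next result shows that the rate in (4.1) cannot be improved. Fix $\Psi,\varphi,\mathcal I,\kappa$ and $\kappa'$. For $0<\beta\le1$, let $\mathcal M(\beta,R)$ be the class of models that satisfy Assumptions 1, 3 and 4 and have $\Delta(s)\le Rs^\beta$ for all $s\le1$.

**Proposition 4.** *Suppose that $\Psi$ takes two linearly independent values, that $\varphi$ takes the values $\pm1$, and that $f$ is admissible and not affine. There are positive constants $R_0,c_0,c,C$, not depending on $N$, $\delta$ or $R$, such that the following holds for $R\ge R_0$, $\delta\le1/8$ and $\log(1/\delta)\le c_0N$.*

1. *With $\tau=\epsilon_N(\delta)/\rho_0$, every model in $\mathcal M(\beta,R)$ satisfies, with probability at least $1-\delta$,*
$$|\hat\nu(f)-\nu(f)|\le CR\,\big(\log(1/\delta)/N\big)^{\beta/2}.$$
2. *Every estimator of $\nu(f)$ has error at least $c\,(\log(1/\delta)/N)^{\beta/2}$, with probability at least $\delta$, under some model in $\mathcal M(\beta,R)$.*

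The threshold does not depend on $\beta$ or $R$. The lower bound uses only models with two types. Over these classes, knowing that heterogeneity is discrete would not improve the rate.

With slightly more smoothness, the estimator is asymptotically normal around the true value, although the fitted model may be misspecified for every $K$.

**Proposition 5.** *Let Assumptions 1, 3 and 4 hold. Suppose that $r_z=T_1h_{1z}=T_2h_{2z}$ for $z\in\Gamma$, where $h_{1z}=(AA')^\gamma w_{1z}$ and $h_{2z}=(A'A)^\gamma w_{2z}$ for some $\gamma\in(0,1/2]$ and some $w_{mz}$ continuous in $z$. Take $\tau=\log N/\sqrt N$. Then, for admissible $f$,*
$$\sqrt N\big(\hat\nu(f)-\nu(f)\big)\to_d\mathcal N(0,\mathrm{Var}\,\chi),$$
*where, with $g_{mz}=h_{mz}'\Psi(Y_m)$,*
$$\chi=\mathrm{Re}\,\frac1{2\pi i}\oint_\Gamma f(z)\big[g_{1z}+g_{2z}-(z-Z)g_{1z}g_{2z}\big]dz.$$

This source condition holds in the circular example of Section 4.1 whenever $\theta$ is an infinitely differentiable function of $X$.

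### 4.3 The role of the link condition

We do not claim that Assumption 4 is necessary. However, it cannot simply be dropped.

**Proposition 6.** *There is a model satisfying Assumptions 1 and 3 in which $T_1$ and $T_2$ have dense ranges, $Y_1$ and $Y_2$ have conditional densities between $1/2$ and $3/2$, and the variance of the population fit $\nu_{2n}$ equals $(-1)^nn+O(1)$.*

## 5 Illustration on wage distributions

Let log wages be $Y_m=X+\eta_m$, with $X\sim\mathcal N(0,\sigma^2)$ and $\sigma>0$. The errors are independent, centered and normal, with possibly different variances. Take $Z=Y_3$, and let $\Psi$ span the polynomials of degree below $K$, with $K\ge2$.

**Proposition 7.**

1. *The fit is the Gauss–Hermite rule, and its variance is $\sigma^2$. For every $k$ and $K$, the fitted within-type variance of $Y_3$ is*
$$\mathbb E\big[\omega_{1k}\omega_{2k}(Y_3-\theta_k)^2\big]=\mathrm{Var}\,\eta_3+\sigma^2.$$
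2. *If the second wage is recorded in levels, so that $Y_2$ is replaced by $\exp(Y_2)$, then the fitted type means are real and at least $\sigma^2$ apart for every $K$. In particular $\nu_K$ does not converge weakly to $\nu$.*

With $K=3$, part 1 gives types at $0$ and $\pm\sqrt3\sigma$, with proportions $2/3$, $1/6$ and $1/6$. The between-type variance is exactly right, which no partition of the workers into three groups could achieve.

The within-type variances are less reliable. Each equals the total variance of $Y_3$, however large $K$ is. Part 2 shows that losing the match between measurements, merely through a change of scale, can destroy convergence.

## Appendix

### A.1 Proofs for the population fit

#### A.1.1 Proof of Proposition 1

Let $a=\mathbb E[W_1\Psi(Y_1)|X]$, $b=\mathbb E[W_2\Psi(Y_2)|X]$ and $H=W_1BW_2'$. Assumption 1 gives $\mathbb E[ab']=I_K$ and $\mathbb E[\theta ab']=H$. Hence $\Theta_K(g'a)=g'Ha$ for every vector $g$.

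Write $1=g_0'a$. Multiplying by $b'$ and taking expectations gives $g_0=W_2c_2$. Therefore $\mathbb E[f(\Theta_K)1]=g_0'f(H)W_1c_1$, which is (2.1).

For part 2, we have $\Theta_K^i1=\theta^i$ for $i\le d_1$. Also $\mathbb E[\theta^j\Theta_Ku]=\mathbb E[\theta^{j+1}u]$ for $j\le d_2$ and $u\in\mathcal V_1$. Applying the second identity $j$ times gives
$$\mathbb E[\Theta_K^{i+j}1]=\mathbb E[\Theta_K^j\theta^i]=\mathbb E\theta^{i+j},\qquad i\le d_1,\ j\le d_2+1.$$

With matched measurements, $\Theta_K$ is self-adjoint on $\mathcal V$. Take orthonormal eigenfunctions $u_k$. Then $\nu_K$ puts mass $(\mathbb Eu_k)^2$ at $\mathbb E[\theta u_k^2]$, and these masses sum to $\|1\|^2=1$.

Under the last hypothesis, the orthogonal projections onto $\mathcal V$ converge strongly to the identity. Hence $\Theta_K^j1\to\theta^j$ for every $j$. Convergence of moments on a bounded interval implies weak convergence. ∎

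#### A.1.2 Proof of Proposition 2

The operator Jensen inequality states that
$$f(P^*HP)\le P^*f(H)P$$
if $f$ is operator convex, $P$ is an isometry, and $H$ is bounded and self-adjoint with spectrum in the domain of $f$ (Davis, 1957; Hansen and Pedersen, 2003). Let $H$ be multiplication by $\theta$, and let $P$ be the inclusion of $\mathcal V$ in $L^2(X)$. Evaluating both quadratic forms at $1$ gives $\nu_K(f)\le\nu(f)$. Using instead the inclusion of $\mathcal V$ in a larger matched space gives monotonicity.

Conversely, let $H_1$ and $H_2$ be symmetric $n\times n$ matrices with eigenvalues in the interval. Let $H=H_1\oplus H_2$ have orthonormal eigenvectors $v_i$, each supported on one block, with eigenvalues $\lambda_i$. For a dense set of unit vectors $x\in\mathbb R^n$, the vector $\xi=(x,x)/\sqrt2$ has $\xi_i=v_i'\xi\ne0$ for all $i$.

Define a model by $\Pr(X=i)=\xi_i^2$, $Y_1=Y_2=X$ and $Z=\lambda_X$. The map $v\mapsto(v_i'v/\xi_i)_i$ is unitary from $\mathbb R^{2n}$ onto $L^2(X)$. It sends $\xi$ to $1$ and $H$ to multiplication by $\theta$.

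Choose as dictionary a basis of the image of $\{(y,y):y\in\mathbb R^n\}$. Then $\Theta_K$ corresponds to $(H_1+H_2)/2$, and the inequality $\nu_K(f)\le\nu(f)$ reads
$$x'f\big((H_1+H_2)/2\big)x\le x'\big(f(H_1)+f(H_2)\big)x/2.$$
By continuity this holds for all $x$. ∎

#### A.1.3 Proof of Corollary 1

The means of $\nu_K$ and $\nu$ agree, and we may normalize them to one. Then $\mathrm{GE}_\alpha(\nu)=\nu(f_\alpha)$, where $f_\alpha''(x)=x^{\alpha-2}$ and $f_\alpha(1)=f_\alpha'(1)=0$. This function is operator convex for $-1\le\alpha\le2$ (Bhatia, 1997, Chapter V). This proves the inequality.

For $-1<\alpha<2$,
$$\int_0^\infty t^\alpha(t+x)^{-3}dt=\mathrm B(1+\alpha,2-\alpha)\,x^{\alpha-2}.$$
Integrating twice from $x=1$ gives
$$f_\alpha(x)=\frac1{2\,\mathrm B(1+\alpha,2-\alpha)}\int_0^\infty t^\alpha\Big[\frac1{t+x}-\frac1{t+1}+\frac{x-1}{(t+1)^2}\Big]dt,$$
and the integrand is nonnegative. By Proposition 1,
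$$\nu_K\Big(\frac1{t+x}\Big)=\mathbb E[(t+\Theta_K)^{-1}1]=\max_{u\in\mathcal V}\big\{2\mathbb Eu-\mathbb E[(t+\theta)u^2]\big\}.$$
Completing the square yields (3.1).

For part 2, let $Y_1=Y_2=X\in\{-1,0,1\}$ and $Z=\theta$. Set $\Pr(X=0)=p$ and $\Pr(X=\pm1)=(1-p)/2$. Let $\theta=1+X/2$ if $X\neq0$, and $\theta=L$ otherwise. For $0<q<1$, take the dictionary
$$\Psi=\big(1,\ qX+\sqrt{(1-q^2)/p}\;\mathbf 1\{X=0\}\big)'.$$
As $p\to0$, the true index tends to a positive constant that does not depend on $L$ or $q$. Meanwhile $A\to I_2$, the mean tends to one, and
$$B\to B_0=\begin{pmatrix}1&q/2\\q/2&q^2+(1-q^2)L\end{pmatrix},\qquad\nu_2(x^\alpha)\to e_1'B_0^\alpha e_1.$$

If $q$ is fixed and $L\to\infty$, the larger eigenvalue of $B_0$ is of order $L$ and its weight is of order $L^{-2}$. So $e_1'B_0^\alpha e_1\to\infty$ for $\alpha>2$.

If $L=q^2\to0$, the smaller eigenvalue is asymptotic to $7q^2/4$ and its weight to $q^2/4$. So $e_1'B_0^\alpha e_1\to\infty$ for $\alpha<-1$.

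For the Gini coefficient, take instead $\Pr(X=\pm1)=p$, $\theta=1+X/2$ and $\Psi=(1,X)'$. The fit puts equal masses at $1\pm\sqrt{2p}/2$, so its Gini coefficient is $\sqrt{2p}/4$. The true coefficient is at most $\mathbb E|\theta-1|=p$. Let $p\to0$. ∎

#### A.1.4 Proof of Proposition 6

Let $X$ be uniform on $[0,1]$, and let $Z$ be binary with $\theta=X^2$. Let $\xi_0=1$ and $\xi_j(x)=\sqrt2\cos(\pi jx)$. The coefficients $t_j=\mathbb E[\theta\xi_j(X)]$ are all nonzero.

Put $L_n=(-1)^nn/(t_{2n-1}t_{2n})$ and $a_0=b_0=1$. For $n\ge1$, define
$$a_{2n-1}=\xi_{2n-1}+L_n\xi_{2n},\qquad a_{2n}=\xi_{2n},\qquad b_{2n-1}=\xi_{2n-1},\qquad b_{2n}=\xi_{2n}-L_n\xi_{2n-1}.$$
These functions satisfy $\mathbb E[a_jb_l]=\mathbf 1\{j=l\}$.

Choose $1=\sigma_0>\sigma_1>\dots>0$ with $\sum_{j\ge1}\sigma_j(1+|L_{\lceil j/2\rceil}|)\le1/4$. Give $Y_1$ and $Y_2$ the conditional densities
$$\sum_j\sigma_ja_j(x)\xi_j(y)\quad\text{and}\quad\sum_j\sigma_jb_j(x)\xi_j(y)$$
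on $[0,1]$. Both lie between $1/2$ and $3/2$.

With $\Psi=(2^{-j-1}\xi_j)_{j\ge0}$, both ranges contain every $\xi_j$, and $A$ is diagonal with strictly decreasing entries. Hence $\mathcal V_1$ and $\mathcal V_2$ are spanned by the $a_j$ and the $b_j$ with $j<K$. Proposition 1 gives
$$\nu_{2n}(x^2)=\sum_{j<2n}\mathbb E[\theta a_j]\,\mathbb E[\theta b_j]=\sum_{j<2n}t_j^2+L_nt_{2n-1}t_{2n}=(-1)^nn+O(1).$$
The mean of the fit is constant, so the claim follows. ∎

#### A.1.5 Proof of Proposition 7

In both parts, $\mathcal V_1$ consists of the polynomials of degree below $K$. Let $P_K$ be the monic polynomial of degree $K$ that is orthogonal to $\mathcal V_2$. Then $\Theta_K$ is multiplication by $x$ modulo $P_K$, so its eigenvalues are the zeros of $P_K$.

In part 1 we may rescale to $\sigma=1$, so that $P_K$ is the Hermite polynomial. The eigenfunctions are the Lagrange polynomials
$$\ell_k(x)=\frac{P_K(x)}{(x-\theta_k)P_K'(\theta_k)},$$
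and $\mathbb E\ell_k(X)^2=\pi_k=K!/P_K'(\theta_k)^2$ is the Gauss–Hermite weight.

By the proof of Proposition 1, both $\mathbb E[\omega_{1k}|X]$ and $\mathbb E[\omega_{2k}|X]$ are multiples of $\ell_k(X)$, and their product has mean one. The within-type variance is therefore
$$\mathrm{Var}\,\eta_3+\frac{\mathbb E[\ell_k(X)^2(X-\theta_k)^2]}{\pi_k}=\mathrm{Var}\,\eta_3+\frac{\mathbb EP_K(X)^2}{K!}=\mathrm{Var}\,\eta_3+1.$$

In part 2, $\mathcal V_2$ is spanned by $e^{jX}$ for $0\le j<K$. Let $\partial$ denote differentiation. For any polynomial $q$,
$$\mathbb E[q(X)e^{jX}]=e^{j^2\sigma^2/2}\,\big(e^{\sigma^2\partial^2/2}q\big)(j\sigma^2).$$
It follows that $A$ is non-singular, and that
$$P_K=e^{-\sigma^2\partial^2/2}\prod_{j<K}(x-j\sigma^2).$$

By a theorem of M. Riesz (see Brändén et al., 2016), if a polynomial has real zeros at least $d$ apart, then so does its image under $1+c\,\partial$ for real $c$. The operator $e^{-\sigma^2\partial^2/2}=\lim_n(1-\sigma^2\partial^2/2n)^n$ is a limit of products of such factors. So the zeros of $P_K$ are real and at least $\sigma^2$ apart.

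Finally, take two continuous bump functions with disjoint supports inside an interval shorter than $\sigma^2$. Each $\nu_K$ gives zero to at least one of them, while $\nu$ gives both a positive value. ∎

### A.2 Asymptotic theory

Note that $A=T_1^*T_2$, $B=T_1^*\theta T_2$ and $c_m=T_m^*1$. Operators are extended linearly to complex vectors, and a prime denotes transposition without conjugation. In Lemmas 1 and 2 and the error identity, $C$ denotes constants that depend only on $\mathcal I$, $\kappa$ and $\kappa'$.

Let $\epsilon$ be the largest of $\|\hat A-A\|$, $\|\hat B-B\|$, $\|\hat c_1-c_1\|$ and $\|\hat c_2-c_2\|$, and let $\rho=\epsilon/\tau$. Each sample moment is an average of vectors of norm at most one in a Hilbert space. Its error thus has expected norm at most $N^{-1/2}$. The bounded-differences inequality and a union bound give
$$\Pr\big(\epsilon>\epsilon_N(\delta)\big)\le\delta. \tag{A.1}$$

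We use two facts about $0<p\le1$ and positive semidefinite operators. First, $H_1\le H_2$ implies $H_1^p\le H_2^p$ (the Löwner–Heinz inequality). Second, $P^*H^pP\le(P^*HP)^p$ whenever $\|P\|\le1$ (Hansen, 1980).

**Whitening.** Let $\hat S,\hat U,\hat V$ be the retained singular values and vectors of $\hat A$. Define
$$\tilde W_1=\hat S^{-p_1}\hat U',\qquad\tilde W_2=\hat S^{-p_2}\hat V',\qquad\tilde B=\tilde W_1\hat B\tilde W_2'.$$
Then $\tilde W_1\hat A\tilde W_2'=I$ and $\|\tilde W_m\|\le\tau^{-p_m}$. Using these matrices in (2.1) amounts to a similarity transformation by $\hat S^{1/2-p_1}$, and leaves $\hat\nu$ unchanged.

Let $\Pi_1=I-\hat U\hat U'$ and $\Pi_2=I-\hat V\hat V'$.

**Lemma 1.** *If $\rho\le1$, then for $m=1,2$,*
$$\|T_m\tilde W_m'\|\le\sqrt\kappa\,(1+\rho)^{p_m},\qquad\|T_m\Pi_m\|\le\sqrt\kappa\,(2\tau)^{p_m}.$$

*Proof.* Take $m=1$; the other case is symmetric. Since $T_1T_1^*\le\kappa G^{2p_1}$, Douglas's (1966) lemma gives $T_1=G^{p_1}F$ with $\|F\|^2\le\kappa$. The lower bound on $T_2T_2^*$ gives
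$$AA'=T_1^*T_2T_2^*T_1\ge\kappa^{-1}F^*G^2F.$$
Hansen's inequality for $F/\sqrt\kappa$, followed by the Löwner–Heinz inequality, yields
$$T_1^*T_1=F^*G^{2p_1}F\le\kappa^{1-p_1}(F^*G^2F)^{p_1}\le\kappa(AA')^{p_1}. \tag{A.2}$$

For every $x$, we have $\|A'\hat Ux\|\le\|\hat Sx\|+\epsilon\|x\|\le(1+\rho)\|\hat Sx\|$. The same two inequalities then give
$$\hat U'T_1^*T_1\hat U\le\kappa(\hat U'AA'\hat U)^{p_1}\le\kappa(1+\rho)^{2p_1}\hat S^{2p_1},$$
which is the first claim.

Since $\|\Pi_1A\|\le\tau+\epsilon\le2\tau$, (A.2) also gives $\Pi_1T_1^*T_1\Pi_1\le\kappa(\Pi_1AA'\Pi_1)^{p_1}\le\kappa(2\tau)^{2p_1}I$. ∎

**Diagonalization.**

**Lemma 2.** *There is $\rho_0\in(0,1)$, depending only on $\mathcal I$, $\kappa$ and $\kappa'$, such that if $\rho\le\rho_0$, then the eigenvalues of $\tilde B$ lie inside $\Gamma$ and $\|(z-\tilde B)^{-1}\|\le C$ on $\Gamma$.*

*Proof.* Let $x$ be a complex unit vector, and set
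$$\zeta=\bar x'\tilde Bx,\qquad w=(T_1\tilde W_1'\bar x)(T_2\tilde W_2'x).$$
Lemma 1 and the Cauchy–Schwarz inequality give $\mathbb E|w|\le\kappa(1+\rho)$. Moreover,
$$\zeta-\theta_\pm=\bar x'\tilde W_1(\hat B-\theta_\pm\hat A)\tilde W_2'x,$$
and this differs from $\mathbb E[(\theta-\theta_\pm)w]$ by at most $2\rho$. Because $|\theta-\theta_-|+|\theta-\theta_+|=\theta_+-\theta_-$,
$$|\zeta-\theta_-|+|\zeta-\theta_+|\le\kappa(1+\rho)(\theta_+-\theta_-)+4\rho.$$

Choose $\rho_0$ so that the right side is at most $(\kappa+\kappa')(\theta_+-\theta_-)/2$. Then $\zeta$ lies inside $\Gamma$, at distance at least $d=(\kappa'-\kappa)(\theta_+-\theta_-)/4$ from it. Every eigenvalue is such a $\zeta$. Also $\|(z-\tilde B)x\|\ge|z-\zeta|\ge d$ for $z\in\Gamma$. ∎

**An error identity.** Suppose that $\rho\le\rho_0$, and fix $z\in\Gamma$. Define
$$L=zA-B,\qquad\hat L=z\hat A-\hat B,\qquad\hat R=\tilde W_2'(z-\tilde B)^{-1}\tilde W_1.$$
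The true and estimated values of $\nu(1/(z-x))$ are $M(z)=\mathbb Er_z$ and $\hat M(z)=\hat c_2'\hat R\hat c_1$.

Take $h_1$ and $h_2$ in the complex spans of $\hat U$ and $\hat V$, and let $u_m=r_z-T_mh_m$. Since $\hat R\hat Lh_2=h_2$ and $h_1'\hat L\hat R=h_1'$, expanding the last term of each line below shows that
$$\hat M(z)=\hat c_1'h_1+\hat c_2'h_2-h_1'\hat Lh_2+(\hat c_2-\hat L'h_1)'\hat R(\hat c_1-\hat Lh_2),$$
$$M(z)=c_1'h_1+c_2'h_2-h_1'Lh_2+\mathbb E[(z-\theta)u_1u_2].$$

Now $c_1-Lh_2=T_1^*[(z-\theta)u_2]$. Lemma 1 therefore gives
$$\|\tilde W_1(\hat c_1-\hat Lh_2)\|\le C\big(\|u_2\|+\rho\tau^{p_2}(1+\|h_2\|)\big),$$
and symmetrically for $\tilde W_2(\hat c_2-\hat L'h_1)$. Subtracting the two expansions and using Lemma 2, we obtain
$$\hat M(z)-M(z)=(\hat c_1-c_1)'h_1+(\hat c_2-c_2)'h_2-h_1'(\hat L-L)h_2+\mathrm{rem}, \tag{A.3}$$
where
$$|\mathrm{rem}|\le C\prod_{m=1}^2\big(\|u_m\|+\rho\tau^{p_m}(1+\|h_m\|)\big).$$

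#### A.2.1 Proof of Proposition 3

By (A.1), $\rho\le\rho_0$ with probability at least $1-\delta$. On this event $\epsilon\le\tau=\tau^{p_1}\tau^{p_2}$, so (A.3) gives
$$|\hat M(z)-M(z)|\le C\prod_{m=1}^2\big(\|u_m\|+\tau^{p_m}(1+\|h_m\|)\big).$$

For arbitrary $h_m^0$, take $h_m=(I-\Pi_m)h_m^0$. Then $\|h_m\|\le\|h_m^0\|$ and, by Lemma 1,
$$\|u_m\|\le\|r_z-T_mh_m^0\|+2\sqrt\kappa\,\tau^{p_m}\|h_m^0\|.$$
Taking infima over $h_m^0$ gives $|\hat M(z)-M(z)|\le C\Delta(\tau)$ on $\Gamma$. Cauchy's formula,
$$\hat\nu(f)-\nu(f)=\frac1{2\pi i}\oint_\Gamma f(z)\big(\hat M(z)-M(z)\big)dz, \tag{A.4}$$
proves (4.1).

If the ranges are dense, then $D_m(s)\to0$ as $s\to0$, because $\{r_z:z\in\Gamma\}$ is compact in $L^2(X)$. Consistency follows. ∎

In Example 1, symmetrizing the sample moments does not increase $\epsilon$. Since $A$ is positive semidefinite and $\epsilon<\tau$, the retained singular values are then positive eigenvalues. Hence $\tilde B$ is symmetric and the estimated proportions are squares. The support of $\hat\nu$ stays inside $\Gamma$, so convergence for polynomials implies weak convergence.

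#### A.2.2 Proof of Proposition 4

Part 1 follows from (4.1), with $c_0$ small enough that $\tau\le1$.

For part 2, choose $\theta_0$ in the interior of $\mathcal I$ with $f''(\theta_0)\ne0$. Label by $\pm1$ two points at which $\Psi$ takes linearly independent values. Let $X=\pm1$ with equal probabilities. Let $Y_1$, $Y_2$ and $Z$ take values $\pm1$, with
$$\mathbb E[Y_1|X]=\mathbb E[Y_2|X]=aX,\qquad\theta=\theta_0+bX,$$
for small $a,b>0$. The probability of $(Y_1,Y_2,Z)=(y_1,y_2,y)$ is
$$\tfrac18\big[(1+y\theta_0)(1+a^2y_1y_2)+ab\,y(y_1+y_2)\big].$$

Compare the models $(a,b)$ and $(2a,b/2)$, with $b=a^\beta$. Their cell probabilities are bounded away from zero and differ by $O(a^2)$. Their Kullback–Leibler divergence is thus at most $C_1a^4$. Their values of $\nu(f)$ differ by $\tfrac38f''(\theta_0)b^2+O(b^4)$.

Both models satisfy Assumption 4 with $p_m=1/2$ and $\kappa=1$. On $\Gamma$ we have $r_z=\alpha_0+\alpha_1X$, with $\alpha_0=O(1)$ and $\alpha_1=O(b)$. By linear independence, $1$ and $aX$ are images under $T_m$ of vectors of bounded norm. We can reproduce either $\alpha_0$ alone or all of $r_z$. Hence, for $s\le1$,
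$$D_m(s)\le C_2\big(s+b\min(1,s/a)\big)\le2C_2s^\beta.$$
Both models therefore belong to $\mathcal M(\beta,R)$ when $R\ge4C_2^2$.

Now set $a^4=\log(1/4\delta)/(C_1N)$, which is small if $c_0$ is small. By the Bretagnolle–Huber inequality (Tsybakov, 2009, Chapter 2), the error probabilities of any test between the two models sum to at least $\tfrac12e^{-NC_1a^4}=2\delta$. Under one of the models, any estimator therefore errs by at least half the difference in $\nu(f)$ with probability at least $\delta$.

That difference is of exact order $b^2=(a^4)^{\beta/2}$. Finally, $\log(1/4\delta)\ge\tfrac13\log(1/\delta)$ for $\delta\le1/8$. ∎

#### A.2.3 Proof of Proposition 5

Here $\epsilon=O_p(N^{-1/2})$, so $\rho\to0$ in probability. On the event $\rho\le\rho_0$, Hansen's inequality gives
$$\|\Pi_1(AA')^\gamma\|^2\le\|\Pi_1AA'\Pi_1\|^{2\gamma}\le(2\tau)^{4\gamma},$$
and similarly for $\Pi_2$. Hence $\|\Pi_mh_{mz}\|=O(\tau^{2\gamma})$, uniformly on $\Gamma$.

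Take $h_m=(I-\Pi_m)h_{mz}$ in (A.3). Then $u_m=T_m\Pi_mh_{mz}$, and Lemma 1 gives $\|u_m\|=O(\tau^{p_m+2\gamma})$. The remainder is
$$O\big(\tau(\tau^{2\gamma}+\rho)^2\big)=O\big(\tau^{1+4\gamma}+\epsilon^2/\tau\big)=o_p(N^{-1/2}).$$
Replacing $h_m$ by $h_{mz}$ in the other terms of (A.3) changes them by $O(\epsilon\tau^{2\gamma})=o_p(N^{-1/2})$.

Thus, uniformly on $\Gamma$, $\hat M(z)-M(z)$ equals the centered sample mean of $g_{1z}+g_{2z}-(z-Z)g_{1z}g_{2z}$, up to $o_p(N^{-1/2})$. Insert this in (A.4) and take real parts. Since $\chi$ is bounded, the central limit theorem applies. ∎

## References

Anandkumar, A., D. Hsu, and S. M. Kakade (2012). A method of moments for mixture models and hidden Markov models. *JMLR Workshop and Conference Proceedings 23*, 33.1–33.34.

Bach, F. (2022). Sum-of-squares relaxations for information theory and variational inference. arXiv:2206.13285.

Bennett, A., N. Kallus, X. Mao, W. Newey, V. Syrgkanis, and M. Uehara (2023). Source condition double robust inference on functionals of inverse problems. arXiv:2307.13793.

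Bhatia, R. (1997). *Matrix Analysis*. Springer.

Bonhomme, S., K. Jochmans, and J.-M. Robin (2017). Nonparametric estimation of non-exchangeable latent-variable models. *Journal of Econometrics 201*, 237–248.

Bonhomme, S., T. Lamadon, and E. Manresa (2022). Discretizing unobserved heterogeneity. *Econometrica 90*, 625–643.

Brändén, P., I. Krasikov, and B. Shapiro (2016). Elements of Pólya–Schur theory in the finite difference setting. *Proceedings of the American Mathematical Society 144*, 4831–4843.

Chen, X. and M. Reiss (2011). On rate optimality for ill-posed inverse problems in econometrics. *Econometric Theory 27*, 497–521.

Davis, C. (1957). A Schwarz inequality for convex operator functions. *Proceedings of the American Mathematical Society 8*, 42–44.

Douglas, R. G. (1966). On majorization, factorization, and range inclusion of operators on Hilbert space. *Proceedings of the American Mathematical Society 17*, 413–415.

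Ferreira, F. H. G. and J. Gignoux (2011). The measurement of inequality of opportunity: Theory and an application to Latin America. *Review of Income and Wealth 57*, 622–657.

Golub, G. H. and J. H. Welsch (1969). Calculation of Gauss quadrature rules. *Mathematics of Computation 23*, 221–230.

Hansen, F. (1980). An operator inequality. *Mathematische Annalen 246*, 249–250.

Hansen, F. and G. K. Pedersen (2003). Jensen's operator inequality. *Bulletin of the London Mathematical Society 35*, 553–564.

Hu, Y. and S. M. Schennach (2008). Instrumental variable treatment of nonclassical measurement error models. *Econometrica 76*, 195–216.

Kwon, C. and E. Mbakop (2021). Estimation of the number of components of nonparametric multivariate finite mixture models. *Annals of Statistics 49*, 2178–2205.

Lindsay, B. G. (1989). Moment matrices: Applications in mixtures. *Annals of Statistics 17*, 722–740.

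Moore, B. C. (1981). Principal component analysis in linear systems: Controllability, observability, and model reduction. *IEEE Transactions on Automatic Control 26*, 17–32.

Song, L., A. Anandkumar, B. Dai, and B. Xie (2013). Nonparametric estimation of multi-view latent variable models. arXiv:1311.3287.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Wu, Y. and P. Yang (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics 48*, 1981–2007.
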